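# STABILIZATION OF THE RITZ METHOD IN LINEAR-QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ritz approximations of a well-conditioned linear-quadratic problem in Hilbert space may have unbounded condition numbers. We ask whether one small change of the problem can make them bounded, the nested Ritz subspaces being prescribed. The answer is always positive. For small $\varepsilon$, the best bound obtainable by a change of size $\varepsilon$ is of order $1/\sigma_\varepsilon$, where $\sigma_\varepsilon$ is the infimum of the singular values of the discretized constraints which exceed $\varepsilon$. The proof rests on a simultaneous Eckart-Young theorem: every bounded operator between Hilbert spaces lies within $\varepsilon$ of one whose restrictions to a given increasing sequence of finite-dimensional subspaces have no singular value in $(0,\varepsilon/21)$. Applications to frames and to the least-squares projection method are given.

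**Key words.** Condition numbers, linear-quadratic optimization, Ritz method, Eckart-Young theorem, conditional Riesz frames.

**AMS subject classifications.** 49K40, 90C31, 47A58, 42C15.

**1. Introduction.** The condition number of a problem measures how strongly its solution reacts to small changes of the data. It is often comparable to the reciprocal of the distance from ill-conditioning, the model being the Eckart-Young theorem [10]; see [7]. An infinite-dimensional problem is usually solved through a sequence of finite-dimensional ones, and then the relevant quantity is the supremum of their condition numbers.

Zolezzi [15] obtains condition number theorems for the problem $P=(A,S)$, to minimize
$$x\to \tfrac12\langle Ax,x\rangle \quad\text{subject to}\quad Sx=0,$$
where $A$ and $S$ are bounded operators and $A$ is symmetric and non negative. Continuing his work on unconstrained problems [14], he applies them to the Ritz problems $P_N$, obtained by restricting $P$ to nested finite-dimensional subspaces $E_N$ of a Hilbert space. According to [15, theorem 15], if $P$ is well-conditioned and $A$ is coercive, then $\operatorname{cond}P_N\le \operatorname{cond}P$, and the problems $P_N$ stay uniformly far from ill-conditioning. These two assertions are not correct. We shall see that $\operatorname{cond}P_N\to+\infty$ for a generic constraint with infinite-dimensional range and non trivial kernel.

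The obstacle is that the restrictions of $S$ to $E_N$ may have very small nonzero singular values. It is familiar as a failure of the discrete inf-sup condition [4], and it occurs in the least-squares projection method [13, 9, 11] and in the projection method for frames [6, 2]. The papers [9, 11, 2] describe, through angles between subspaces, when a given operator behaves well. The usual remedies change the method: one selects compatible subspaces [4], oversamples [5], or truncates a singular value decomposition separately for each $N$ [1].

Here we keep the subspaces and the method, and ask the following question. *Can a single small change of the problem make all its Ritz approximations uniformly well-conditioned? What is the best bound that a change of size $\varepsilon$ can achieve?*

Let $\sigma_\varepsilon\ge\varepsilon$ be the infimum of those singular values of the restrictions $S|E_N$ which exceed $\varepsilon$. For every well-conditioned $P$ in Hilbert space and all small $\varepsilon>0$ we prove that
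$$\frac1{2\sigma_\varepsilon}\ \le\ \inf_{\operatorname{dist}(P,Q)\le\varepsilon}\ \sup_N\ \operatorname{cond}Q_N\ \le\ \frac K{\sigma_\varepsilon}.$$
The constant $K$ depends only on $\|A\|$, $\|S\|$ and the coercivity constant of $A$ on $\ker S$, and it suffices to change the constraint. Thus the problems with uniformly well-conditioned Ritz approximations are dense, and a bound of order $1/\varepsilon$ is always available. This order cannot be improved for any $P$ whose Ritz condition numbers are unbounded.

For one value of $N$ such an estimate follows from the singular value decomposition. The difficulty is to treat all $N$ with one perturbation, because removing a small singular value at one level may create smaller ones at the others. The closest earlier result known to us is the time-varying Hankel-norm approximation theorem of Dewilde and van der Veen [8], which lowers the ranks of a whole family of submatrices at once. It gives no positive lower bound for the surviving singular values when the original ones accumulate at the threshold. Our main step is to open a gap in the singular values of all the restrictions. To our knowledge, even the resulting density of conditional Riesz frames is new.

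Section 2 fixes the setting. In section 3 we estimate $\operatorname{cond}P_N$ and show how it blows up. The simultaneous Eckart-Young theorem is proved in section 4, and the stabilization theorem is deduced in section 5. Section 6 contains an example on the limits of stabilization, and two applications.

**2. Notations and basic notions.** Let $E,F$ be real Hilbert spaces, with $E$ separable and infinite-dimensional and $F\neq\{0\}$. Let $B(E,F)$ be the space of bounded operators from $E$ to $F$. We fix finite-dimensional subspaces
$$\{0\}\ne E_1\subset E_2\subset\cdots\subset E$$
with dense union, and put $E_0=\{0\}$. The orthogonal projection onto a closed subspace $X$ is $\Pi_X$, and $\pi_N=\Pi_{E_N}$. For $T\in B(E,F)$ we write $T_N$ for the restriction $T|E_N$, and
$$\gamma(T)=\inf\{\|Tx\|: x\perp\ker T,\ \|x\|=1\},\qquad \Gamma(T)=\inf_N\gamma(T_N),$$
with $\gamma(0)=+\infty$. Thus $\gamma(T_N)$ is the least nonzero singular value of $T_N$. If $S$ is onto, then $\gamma(S)$ is its distance from the non surjective operators [15, lemma 6], and $\gamma(T)\ge\gamma(S)-\|T-S\|$ when $\|T-S\|<\gamma(S)$. For $0<\varepsilon<\|S\|$ put
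$$\sigma_\varepsilon=\sigma_\varepsilon(S)=\inf\{s>\varepsilon: s\text{ is a singular value of some }S_N\}.$$
Since $\|S_N\|\to\|S\|$, we have $\varepsilon\le\sigma_\varepsilon\le\|S\|$.

An operator $T$ on an $n$-dimensional space has $n$ singular values, zeros included. We use three consequences of the minimax principle, where $t>0$.

(a) A perturbation of norm at most $t$ moves each of the ordered singular values by at most $t$.

(b) If $\|Tx\|\ge t\|x\|$ on a subspace of dimension $r$, at least $r$ singular values are $\ge t$. If $\|Tx\|\le t\|x\|$ on a subspace of codimension $r$, at most $r$ singular values are $>t$.

(c) When the domain is enlarged by one dimension, the number of singular values $>t$ increases by $0$ or $1$. The same is true of the number of those $\ge t$.

A *problem* is a pair $P=(A,S)$ with $A\in B(E,E)$ symmetric and non negative, and $S\in B(E,F)$. Given $b\in F$ and $p\in E$, let $m(b,p)$ be the minimizer of $\frac12\langle Ax,x\rangle-\langle p,x\rangle$ subject to $Sx=b$. Following [15], $P$ is *well-conditioned* if $m(b,p)$ exists and is unique for small data, and
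$$\operatorname{cond}P=\limsup_{(b,p)\to(0,0)}\frac{\|m(b,p)\|}{\|b\|+\|p\|}<+\infty .$$
The distance between $(A,S)$ and $(B,T)$ is $\|A-B\|+\|S-T\|$. We recall [15, theorem 2].

THEOREM 1. *$P=(A,S)$ is well-conditioned iff $S$ is onto and $A$ is coercive on $\ker S$.*

For such a problem we fix constants $0<\alpha\le\omega$ with
$$\langle Ax,x\rangle\ge\alpha\|x\|^2\ \text{ if } Sx=0,\qquad \|A\|\le\omega. \tag{1}$$
The map $m$ is linear, so $\operatorname{cond}P$ is the least $L$ such that $\|m(b,p)\|\le L(\|b\|+\|p\|)$ for all data.

The *Ritz problem* is $P_N=(A_N,S_N)$, where $A_N=\pi_NA|E_N$ and $S_N$ is regarded as a map from $E_N$ onto $S(E_N)$. This is a coordinate-free form of the scheme of [15, section 6]. For $A=I$, as in our examples, it is literally the problem defined there. Let $(IC)_N$ be the set of ill-conditioned problems on the spaces $E_N$, $S(E_N)$. Finally put
$$C(P)=\sup_N\operatorname{cond}P_N,\qquad C_\varepsilon(P)=\inf\{C(Q): Q\text{ well-conditioned},\ \operatorname{dist}(P,Q)\le\varepsilon\}.$$

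**3. Conditioning of the Ritz problems.** The following elementary estimates show that $C(P)$ is governed by $\Gamma(S)$.

LEMMA 2. *Let $P$ be well-conditioned and assume (1). Then*
$$\frac1{\gamma(S)}\le\operatorname{cond}P\le\max\Big\{\frac1\alpha,\ \frac{(1+\omega/\alpha)^{1/2}}{\gamma(S)}\Big\}. \tag{2}$$
*Every $P_N$ is well-conditioned and fulfills (2) with $S_N$ in place of $S$. If $S_N\ne0$, then*
$$\frac1{\operatorname{cond}P_N}\le\operatorname{dist}[P_N,(IC)_N]\le\gamma(S_N). \tag{3}$$

*Proof.* Let $x_0$ be the solution of least norm of $Sx=b$. Then $m(b,0)=x_0+v$ with $v\in\ker S$, $v\perp x_0$ and $\langle A(x_0+v),v\rangle=0$. By the Schwarz inequality, $\langle Av,v\rangle\le\langle Ax_0,x_0\rangle$, hence
$$\|x_0\|^2\le\|m(b,0)\|^2\le(1+\omega/\alpha)\|x_0\|^2 .$$
The supremum of $\|x_0\|$ over $\|b\|\le1$ is $1/\gamma(S)$. Moreover $\|m(0,p)\|\le\|p\|/\alpha$ by (1). This proves (2). Since $\ker S_N\subset\ker S$, the problem $P_N$ inherits (1), and the same argument applies to it.

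Replacing $S_N$ by a nearest non surjective operator gives the upper bound in (3). Now let $(B,T)\in(IC)_N$. If $T$ is not onto, then $\|T-S_N\|\ge\gamma(S_N)\ge1/\operatorname{cond}P_N$. Otherwise some unit vector $x$ has $Tx=0$ and $\langle Bx,x\rangle=0$, whence $Bx=0$. This $x$ solves $P_N$ with data $b=S_Nx$, $p=A_Nx$. Therefore
$$1\le(\|S_N-T\|+\|A_N-B\|)\operatorname{cond}P_N .\qquad\square$$

LEMMA 3. *Let $P$ be well-conditioned, assume (1), and put*
$$\varepsilon_0=\tfrac14\,\gamma(S)\,(\alpha/\omega)^{1/2}. \tag{4}$$
*If $\|T-S\|\le\varepsilon_0$, then $(A,T)$ is well-conditioned and fulfills (1) with $\alpha/4$ in place of $\alpha$.*

*Proof.* $T$ is onto because $\varepsilon_0<\gamma(S)$. Write a unit vector $x\in\ker T$ as $u+v$, with $u\in\ker S$ and $v\perp\ker S$. Then $\gamma(S)\|v\|\le\|Sx\|\le\varepsilon_0$, so $\|v\|\le\frac14(\alpha/\omega)^{1/2}$ and $\|u\|\ge\frac34$. It follows that
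$$\langle Ax,x\rangle^{1/2}\ge\sqrt\alpha\,\|u\|-\sqrt\omega\,\|v\|\ge\tfrac12\sqrt\alpha .\qquad\square$$

EXAMPLE 4. Let $E=F=\ell^2$, let $E_N$ be spanned by the first $N$ coordinate vectors, and take
$$A=I,\qquad (Sx)_n=x_{n+1}-\tfrac12x_n .$$
Since $\|S^*y\|\ge\frac12\|y\|$, the problem is well-conditioned, and $\operatorname{cond}P<3$ by (2). We have $S_N=J_N-\frac12I$, where $J_N$ is the nilpotent shift of order $N$. Its inverse $-2\sum_{i=0}^{N-1}(2J_N)^i$ has an entry $-2^N$ and norm less than $2^{N+1}$. Thus
$$2^{-N-1}<\gamma(J_N-\tfrac12I)\le2^{-N}. \tag{5}$$
By lemma 2, $\operatorname{cond}P_N\ge2^N$ and $\operatorname{dist}[P_N,(IC)_N]\le2^{-N}$.

This contradicts [15, theorem 15]. The proof given there computes the singular values of $S_N$ from $SS^*$ instead of $S\pi_NS^*$. Its other conclusion survives: when $S_N\neq0$, (2) and (3) show that $\operatorname{dist}[P_N,(IC)_N]$ is comparable to $1/\operatorname{cond}P_N$, uniformly in $N$.

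In the example, $\ker S$ meets every $E_N$ trivially. This is a known obstruction ([2, proposition 3.8], [9]), and it is the typical case.

THEOREM 5. *Let $F$ be infinite-dimensional, and let $P=(A,S)$ be well-conditioned with $\ker S\neq\{0\}$. For every $T$ in a dense $G_\delta$ subset of the ball $\|T-S\|<\varepsilon_0$, the well-conditioned problem $Q=(A,T)$ has $\operatorname{cond}Q_N\to+\infty$.*

*Proof.* The operators which are injective on $E_N$ form an open set. It is dense, since one may add to any $T$ a small operator mapping $E_N$ injectively into $T(E_N)^\perp$. By Baire's theorem, the operators injective on every $E_N$ form a dense $G_\delta$ set.

Let $T$ be one of them in the ball. Then $\gamma(T)\ge3\varepsilon_0$, while $\|Tu\|<\varepsilon_0$ for unit vectors $u\in\ker S$. Hence $\ker T$ contains a unit vector $x$, and
$$\gamma(T_N)\le\|T\pi_Nx\|/\|\pi_Nx\|\to0 .$$
Lemmas 2 and 3 give the conclusion. $\square$

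**4. A simultaneous Eckart-Young theorem.** In this section $S\in B(E,F)$ is arbitrary, and the proofs hold for complex scalars as well. We need three lemmas.

The first turns a common gap in the singular values into a lower bound. It is a simple relative of the theorem of [8]. The use of maximal negative subspaces for such purposes goes back to Ball and Helton [3].

LEMMA 6. *Let $X_1\subset X_2\subset\cdots$ be finite-dimensional subspaces of $E$, and let $0<t<s$. Suppose that no $S|X_k$ has a singular value in $(t,s)$. Then there exists $T$ with $\|T-S\|\le t$ and $\gamma(T|X_k)\ge s-t$ for all $k$.*

*Proof.* Call a subspace *small* if $\|Sx\|\le t\|x\|$ on it. Let $l_k$ be the number of singular values $\le t$ of $S|X_k$. We claim that every small $L\subset X_k$ lies in a small subspace of $X_k$ of dimension $l_k$.

For $t<t'<s$, the quadratic form $q(x)=\|Sx\|^2-t'^2\|x\|^2$ on $X_k$ has exactly $l_k$ negative squares, and it is negative definite on $L$. Diagonalize $q$ on the $q$-orthogonal complement of $L$. By Sylvester's law of inertia we obtain a subspace of dimension $l_k$, containing $L$, on which $q\le0$. A limit point of these subspaces as $t'\downarrow t$ proves the claim.

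By induction there are small subspaces $L_1\subset L_2\subset\cdots$ with $L_k\subset X_k$ and $\dim L_k=l_k$. The closure $L$ of their union is small, so $T=S(I-\Pi_L)$ satisfies $\|T-S\|\le t$. Since $T$ vanishes on $L_k$, the operator $T|X_k$ has at least $l_k$ zero singular values. By (a), the remaining ones are at least $s-t$. $\square$

Next we treat a sparse subsequence of the Ritz spaces. We use the fact, well known in the study of spectral pollution (see [12]), that spurious eigenvectors tend weakly to zero.

LEMMA 7. *Given $\delta>0$, there exist $U\in B(E,F)$ and integers $0=a_0<a_1<\cdots$ such that*
$$\|U-S\|\le\tfrac{55}{18}\,\delta,\qquad \gamma(U|E_{a_k})\ge\delta\quad(k\ge1).$$

*Proof.* Put
$$\eta=\delta/252,\qquad d=\delta+3\eta,\qquad \rho=2d+2\eta .$$
Let $R_0=S(I-\Pi)$, where $\Pi$ is the spectral projection of $S^*S$ for $[0,\rho^2]$. Then $\|S-R_0\|\le\rho$, the range $G$ of $R_0$ is closed, and $\|R_0^*y\|\ge\rho\|y\|$ for $y\in G$. We construct integers $a_k$ and operators $R_k$, $k\ge1$, with the following properties.

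(i) $R_k(E)\subset G$, and $R_0-R_k$ has finite rank and norm less than $d+\eta$.

(ii) $R_k|E_{a_k}$ has no singular value in $(\eta,d]$.

(iii) $\|(R_k-R_{k-1})\pi_{a_{k-1}}\|\le2^{-k}\eta$.

Suppose that $R_{k-1}$ fulfills (i), as $R_0$ does. Then $\|R_{k-1}^*y\|\ge(d+\eta)\|y\|$ on $G$, and $R_{k-1}^*=0$ on $G^\perp$. Hence $M=R_{k-1}^*R_{k-1}$ has no spectrum in $(0,(d+\eta)^2)$.

Let $\Theta(N)$ be the spectral projection of $\pi_NM\pi_N$ for $(\eta^2,d^2]$. Choose a continuous function $f$, equal to $1$ on $[\eta^2,d^2]$ and to $0$ on the spectrum of $M$. By polynomial approximation, $f(\pi_NM\pi_N)\to f(M)=0$ strongly. Therefore $\Theta(N)\to0$ strongly. The operators
$$D(N)=R_{k-1}\Theta(N)$$
have finite rank and norm at most $d$, and both they and their adjoints tend strongly to $0$.

Put $D=R_0-R_{k-1}$, and let $X,Y$ be the finite-dimensional ranges of $D^*$ and $D$. Then $\|D(N)\Pi_X\|\to0$ and $\|\Pi_YD(N)\|\to0$. Hence $D+D(N)$ differs by $o(1)$ in norm from
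$$D+(I-\Pi_Y)D(N)(I-\Pi_X).$$
This is an orthogonal direct sum, of norm at most $\max\{\|D\|,d\}<d+\eta$. So for large $N>a_{k-1}$ we have
$$\|D+D(N)\|<d+\eta,\qquad\|D(N)\pi_{a_{k-1}}\|\le2^{-k}\eta .$$
Take such an $N$ as $a_k$, and let $R_k=R_{k-1}-D(a_k)$. Then (i) and (iii) hold. On $E_{a_k}$ we have replaced the singular values in $(\eta,d]$ by $0$ and kept the others, which gives (ii).

By (i) and (iii), $R_k$ converges strongly to some $R$, with
$$\|R-R_0\|\le d+\eta,\qquad\|(R-R_k)\pi_{a_k}\|\le\eta .$$
By (ii) and (a), no $R|E_{a_k}$ has a singular value in $(2\eta,d-\eta)$. Lemma 6 yields $U$ with $\|U-R\|\le2\eta$ and $\gamma(U|E_{a_k})\ge d-3\eta=\delta$. Finally,
$$\|U-S\|\le\rho+d+3\eta=3\delta+14\eta=\tfrac{55}{18}\delta .\qquad\square$$

The main step is the passage from a subsequence to all $N$, with a loss independent of the distances $a_k-a_{k-1}$. Between $a_{k-1}$ and $a_k$ we force the rank first to increase at every step, and then to remain constant. For this pattern, interlacing reduces all the required estimates to two for each $k$.

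LEMMA 8. *Assume $\dim E_N=N$ for all $N$. Let $0=a_0<a_1<\cdots$ and $\gamma(U|E_{a_k})\ge\delta>0$ for all $k\ge1$. Then there exists $T$ with*
$$\|T-U\|\le\tfrac49\,\delta,\qquad\Gamma(T)\ge\tfrac16\,\delta .$$

*Proof.* For $k\ge0$ let
$$L_k=E_{a_k}\cap\ker U,\qquad G_k=U(E_{a_k}),\qquad r_k=\dim G_k ,$$
so that $\dim L_k=a_k-r_k$. For $k\ge1$ put
$$M_k=L_k\ominus L_{k-1},\qquad H_k=G_k\ominus G_{k-1},$$
$$b_k=a_{k-1}+r_k-r_{k-1},\qquad V_k=E_{b_k}\ominus L_{k-1}.$$
Then $a_{k-1}\le b_k\le a_k$ and $\dim V_k=r_k$. Thus $Z_k=U|V_k:V_k\to G_k$ acts between spaces of equal dimension.

*Step 1: two inequalities.* If $x\in V_k$, then $x\in E_{a_k}$ and $\Pi_{L_k}x=\Pi_{M_k}x$. Hence
$$\|Z_kx\|\ge\delta\,\|(I-\Pi_{M_k})x\|,\qquad x\in V_k. \tag{6}$$
If $y\in G_k$, then $y'=(I-\Pi_{H_k})y$ belongs to $G_{k-1}$. So $y'=Ux$ for some $x\in E_{a_{k-1}}\ominus L_{k-1}\subset V_k$ with $\|x\|\le\|y'\|/\delta$. Since $\|y'\|^2=\langle y,Z_kx\rangle=\langle Z_k^*y,x\rangle$, we get
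$$\|Z_k^*y\|\ge\delta\,\|(I-\Pi_{H_k})y\|,\qquad y\in G_k. \tag{7}$$

*Step 2: the perturbation.* Put $\tau=\delta/3$. Choose orthonormal bases $(v_i)$ of $V_k$ and $(g_i)$ of $G_k$ with $Z_kv_i=s_ig_i$, $s_i\ge0$. Define $W_k\in B(E,F)$ by
$$W_kx=\sum_i(\tau-s_i)_+\langle x,v_i\rangle g_i .$$
Then $\|W_k\|\le\tau$, and $\|(Z_k+W_k)x\|\ge\tau\|x\|$ on $V_k$.

Because $s(\tau-s)_+\le\tau^2/4$, both $Z_kW_k^*$ and $Z_k^*W_k$ have norm at most $\tau^2/4$. Applying (6) on the range of $W_k^*$ and (7) on the range of $W_k$, we obtain
$$\|W_k(I-\Pi_{M_k})\|\le\frac{\tau^2}{4\delta},\qquad\|(I-\Pi_{H_k})W_k\|\le\frac{\tau^2}{4\delta}.$$
Therefore $\Delta_k=\Pi_{H_k}W_k\Pi_{M_k}$ satisfies
$$\|\Delta_k-W_k\|\le\frac{\tau^2}{2\delta}. \tag{8}$$
The spaces $M_k$ are mutually orthogonal, and so are the $H_k$. Hence $\Delta=\sum_k\Delta_k$ converges strongly, and $\|\Delta\|\le\tau$. Let
$$U'=U+\Delta,\qquad \eta=\frac{\tau^2}{\delta}=\frac\delta9,\qquad\beta=\tau-\frac{\tau^2}{2\delta}=\frac{5\delta}{18}.$$
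Denote by $\mu(N)$ the number of singular values of $U'|E_N$ which are $\ge\beta$, and by $\nu(N)$ the number of those $>\eta$. Clearly $\mu(N)\le\nu(N)$.

*Step 3: $\mu(b_k)\ge r_k$.* Let $x\in V_k$. For $j<k$ we have $\Delta_jx=0$, because $M_j\subset L_{k-1}$. For $j>k$ we have $\Delta_jx\perp G_k$. Thus $\Pi_{G_k}U'x=Z_kx+\Delta_kx$, and (8) gives $\|U'x\|\ge\beta\|x\|$. Now apply (b).

*Step 4: $\nu(a_k)\le r_k$.* Let $x\in L_k$. Then $\Delta x=\sum_{j\le k}\Delta_jx\in G_k$. So there is a unique $z\in E_{a_k}\ominus L_k$ with $Uz=\Delta x$, and $\|z\|\le\tau\|x\|/\delta$. We have $U'(x-z)=-\Delta z$ and $z\perp x$, hence
$$\|U'(x-z)\|\le\eta\|x\|\le\eta\|x-z\| .$$
The vectors $x-z$ form a subspace of $E_{a_k}$ of dimension $a_k-r_k$, and (b) applies again. The inequality is trivial for $k=0$.

*Step 5: all $N$.* We use (c) together with steps 3 and 4. If $a_{k-1}\le N\le b_k$, then
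$$\nu(N)\le r_{k-1}+(N-a_{k-1})=r_k-(b_k-N)\le\mu(N).$$
If $b_k\le N\le a_k$, then
$$\nu(N)\le\nu(a_k)\le r_k\le\mu(b_k)\le\mu(N).$$
Thus $\mu=\nu$, which means that no $U'|E_N$ has a singular value in $(\eta,\beta)$. Lemma 6 gives $T$ with $\|T-U'\|\le\eta$ and $\Gamma(T)\ge\beta-\eta=\delta/6$. Moreover $\|T-U\|\le\tau+\eta=4\delta/9$. $\square$

THEOREM 9. *For every $S\in B(E,F)$ and every $\varepsilon>0$ there exists $T\in B(E,F)$ with*
$$\|T-S\|\le\varepsilon,\qquad\Gamma(T)\ge\varepsilon/21. \tag{9}$$
*If $\varepsilon<\|S\|$, then*
$$\frac{\sigma_\varepsilon}{22}\le\sup_{\|T-S\|\le\varepsilon}\Gamma(T)\le\sigma_\varepsilon+\varepsilon\le2\sigma_\varepsilon, \tag{10}$$
*and some $T$ with $\|T-S\|\le\varepsilon$ has $\Gamma(T)\ge\sigma_\varepsilon/22$.*

*Proof.* Inserting intermediate subspaces can only decrease $\Gamma$. So, to prove (9), we may assume $\dim E_N=N$. Apply lemmas 7 and 8 with $\delta=2\varepsilon/7$. Then
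$$\|T-S\|\le\big(\tfrac{55}{18}+\tfrac49\big)\delta=\varepsilon,\qquad \Gamma(T)\ge\delta/6=\varepsilon/21 .$$

We return to the given subspaces. If $\sigma_\varepsilon\le22\varepsilon/21$, the operator in (9) has $\Gamma(T)\ge\sigma_\varepsilon/22$. Otherwise lemma 6, with $t=\varepsilon$ and $s=\sigma_\varepsilon$, gives $T$ with $\|T-S\|\le\varepsilon$ and $\Gamma(T)\ge\sigma_\varepsilon-\varepsilon\ge\sigma_\varepsilon/22$.

Conversely, let $\|T-S\|\le\varepsilon$, and let $s>\varepsilon$ be a singular value of some $S_N$. By (a), $T_N$ has a singular value in $(0,s+\varepsilon]$. Hence $\Gamma(T)\le s+\varepsilon$, and we take the infimum over $s$. $\square$

The upper bound in (10) comes from looking at each $N$ separately. Theorem 9 says that, up to an absolute factor, nothing is lost by requiring the same perturbation for all $N$. We do not know the best constants.

**5. Stabilization theorems.** We can now answer the question of section 1.

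THEOREM 10. *Let $P=(A,S)$ be well-conditioned, assume (1), and let $0<\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ given by (4). Then there is a well-conditioned problem $Q=(A,T)$ with $\|T-S\|\le\varepsilon$, $\Gamma(T)\ge\sigma_\varepsilon/22$ and*
$$C(Q)\le\max\Big\{\frac4\alpha,\ \frac{50\,(\omega/\alpha)^{1/2}}{\sigma_\varepsilon}\Big\}. \tag{11}$$
*Moreover, with $K=\max\{4\|S\|/\alpha,\ 50(\omega/\alpha)^{1/2}\}$,*
$$\frac1{2\sigma_\varepsilon}\le C_\varepsilon(P)\le\frac K{\sigma_\varepsilon}\le\frac K\varepsilon. \tag{12}$$

*Proof.* Since $\varepsilon<\gamma(S)\le\|S\|$, theorem 9 gives $T$ with $\|T-S\|\le\varepsilon$ and $\Gamma(T)\ge\sigma_\varepsilon/22$. By lemma 3, $Q$ is well-conditioned with coercivity constant $\alpha/4$. Then (11) follows from lemma 2, because
$$22(1+4\omega/\alpha)^{1/2}\le22\sqrt5\,(\omega/\alpha)^{1/2}\le50(\omega/\alpha)^{1/2}.$$
The upper bounds in (12) follow from $\varepsilon\le\sigma_\varepsilon\le\|S\|$.

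If $Q'=(B,T')$ is well-conditioned and $\operatorname{dist}(P,Q')\le\varepsilon$, then $\|T'-S\|\le\varepsilon$. By (2) and (10), $C(Q')\ge1/\Gamma(T')\ge1/(2\sigma_\varepsilon)$. $\square$

COROLLARY 11. *The problems with $C(P)<+\infty$ are dense in the set of well-conditioned problems. If $P$ is well-conditioned, fulfills (1) and has $C(P)=+\infty$, then*
$$\tfrac12\le\limsup_{\varepsilon\to0}\ \varepsilon\,C_\varepsilon(P)\le50(\omega/\alpha)^{1/2}.$$

*Proof.* Density and the upper bound follow from (11). If $C(P)=+\infty$, then $\Gamma(S)=0$ by lemma 2. So there are nonzero singular values $s_j\to0$ of the operators $S_N$. For $j\geq2$ and $\varepsilon_j=(1-1/j)s_j$ we have $\sigma_{\varepsilon_j}\le s_j$. By (12), $\varepsilon_jC_{\varepsilon_j}(P)\ge(1-1/j)/2$ for large $j$. $\square$

The stabilized problem has the uniform properties sought in [15, section 6], and its Ritz solutions converge. The error estimate below is the usual consequence of a discrete inf-sup condition [4].

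COROLLARY 12. *Let $Q=(A,T)$ be given by theorem 10, and let $K'=\max\{4\|T\|/\alpha,\ (5\omega/\alpha)^{1/2}\}$. Whenever $T_N\ne0$,*
$$0<\frac1{C(Q)}\le\frac1{\operatorname{cond}Q_N}\le\operatorname{dist}[Q_N,(IC)_N]\le\frac{K'}{\operatorname{cond}Q_N}.$$
*If $x$ solves $Q$ with data $(b,p)$, and $x_N$ solves $Q_N$ with data $(\Pi_{T(E_N)}b,\pi_Np)$, then*
$$\|x_N-x\|\le\Big(1+2\sqrt{\omega/\alpha}\Big)\Big(1+\frac{22\|T\|}{\sigma_\varepsilon}\Big)\operatorname{dist}(x,E_N).$$

*Proof.* The first statement follows from (2), (3) and $\gamma(T_N)\le\|T\|$.

For the second, let $z\in E_N$ be the solution of least norm of $Tz=\Pi_{T(E_N)}T(x-\pi_Nx)$, and put $w=\pi_Nx+z$. Then $Tw=\Pi_{T(E_N)}b$ and
$$\|x-w\|\le\big(1+\|T\|/\Gamma(T)\big)\operatorname{dist}(x,E_N).$$
The vector $v=x_N-w$ lies in $E_N\cap\ker T$, so optimality of $x$ and $x_N$ gives $\langle A(x_N-x),v\rangle=0$. Hence $\langle Av,v\rangle=\langle A(x-w),v\rangle$. By the Schwarz inequality, $(\alpha/4)\|v\|^2\le\omega\|x-w\|^2$, and the estimate follows. $\square$

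**6. An example and two applications.** The convergence of $\operatorname{cond}P_N$ as $N\to+\infty$ is left open at the end of [15]. Although boundedness can always be restored by a small perturbation, convergence to the condition number of the limit problem cannot. Compact perturbations may not even restore boundedness.

EXAMPLE 13. Consider the Hilbert sums
$$E=\bigoplus_{m\ge1}\mathbb R^{m+1},\qquad F=\bigoplus_{m\ge1}\mathbb R^m,$$
and let $E_N$ be spanned by the first $N$ coordinate vectors. Take $A=I$, and let $S$ act on the $m$-th block by $(Sx)_n=x_{n+1}-\frac12x_n$, $1\le n\le m$. Then $S$ is onto and $\gamma(S)\ge\frac12$.

Suppose that $E_N$ ends with the $j$-th coordinate of a block $m\ge j$. Then $S_N$ has the direct summand $J_j-\frac12I$. Hence $s_j=\gamma(J_j-\frac12I)$ is a singular value of $S_N$ for infinitely many $N$.

Given $0<\varepsilon\le\frac14$, by (5) there is $j$ with $\varepsilon<s_j<4\varepsilon$. By (a) and (2), every well-conditioned $Q$ with $\operatorname{dist}(P,Q)\le\varepsilon$ satisfies
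$$\limsup_{N\to\infty}\ \operatorname{cond}Q_N\ge\frac1{5\varepsilon}.$$
Every problem $Q$ with $\operatorname{dist}(P,Q)\le1/40$ is well-conditioned. Using (2) with $\alpha=39/40$, $\omega=41/40$ and $\gamma\ge19/40$, we find
$$\operatorname{cond}Q<4<8\le\limsup_{N\to\infty}\ \operatorname{cond}Q_N .$$
So $\operatorname{cond}Q_N\to\operatorname{cond}Q$ fails on a whole neighborhood of $P$.

Now let $T-S$ be compact, and fix $j$. Let $x_m$ be a unit right singular vector for $s_j$ in the $m$-th block, and let $N=N(m)$ be the corresponding index. Then $x_m\to0$ weakly and $T^*T-S^*S$ is compact, so
$$\|\pi_NT^*Tx_m-s_j^2x_m\|\to0 .$$
Thus the operators $T_{N(m)}$ have singular values tending to $s_j$. It follows that $\Gamma(T)\le s_j$ for every $j$, that is, $\Gamma(T)=0$.

A frame $(g_n)$ is a *conditional Riesz frame* if the finite subfamilies in some increasing exhaustion have common frame bounds, each for its own span. These frames were introduced for the projection method in [6]. Many frames are not of this kind for any exhaustion [2, section 3]. Nevertheless they are dense, even when the exhaustion is prescribed.

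COROLLARY 14. *Let $(f_n)_{n\ge1}$ be a frame of $F$ with lower bound $\kappa^2$, and let $0<\varepsilon<\kappa$. There is a frame $(g_n)$ of $F$ such that*
$$\Big\|\sum_nc_n(f_n-g_n)\Big\|\le\varepsilon\|c\|\qquad(c\in\ell^2),$$
*and, for every $N$, the vectors $g_1,\dots,g_N$ form a frame of their span with lower bound $(\varepsilon/21)^2$.*

*Proof.* Apply (9) to the synthesis operator $Sc=\sum c_nf_n$ and the coordinate subspaces of $\ell^2$. The operator $T$ is onto, because $\varepsilon<\kappa\le\gamma(S)$. Let $g_n$ be the image under $T$ of the $n$-th coordinate vector. The optimal lower frame bound of $g_1,\dots,g_N$ is $\gamma(T_N)^2$. $\square$

The least-squares projection method approximates the Moore-Penrose inverse $S^\dagger$ by $(S\pi_N)^\dagger$. It may diverge even for exact data [13]. Theorem 9 needs no assumption on the range of $S$, so it applies to ill-posed equations too.

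COROLLARY 15. *For every $S\in B(E,F)$ and $\varepsilon>0$ there is an operator $T$ with closed range such that $\|T-S\|\le\varepsilon$,*
$$\sup_N\|(T\pi_N)^\dagger\|\le21/\varepsilon,\qquad (T\pi_N)^\dagger y\to T^\dagger y\quad\text{for every }y\in F .$$

*Proof.* Take $T$ as in (9), which gives the norm bound, and put $c=(\varepsilon/21)^2$. For every continuous $f$ we have $f(\pi_NT^*T\pi_N)\to f(T^*T)$ strongly. Taking $f$ supported in $(0,c)$ shows that $T^*T$ has no spectrum there, so $T$ has closed range. Taking $f(\lambda)=1/\lambda$ for $\lambda\ge c$ gives
$$(T\pi_N)^\dagger=f(\pi_NT^*T\pi_N)\,\pi_NT^*\ \to\ f(T^*T)T^*=T^\dagger$$
strongly. $\square$

Throughout, the discrete constraint space is the image of $E_N$, as in [15]. We do not know whether theorem 9 extends to two-sided sections $\Pi_{F_N}T|E_N$, where a second nested sequence $F_N\subset F$ is prescribed.
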